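# On the Limits of Preconditioning for the Fused Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fused Lasso Signal Approximator (FLSA) fails to recover the pattern of staircase signals. Qian and Jia repaired this with the Puffer Transformation, at the price of jumps of order $\sigma\sqrt{\log n}$. We determine how far any preconditioner can lower this price. For staircases with at most $s\ge\log n$ jumps, spaced at least $L\le \log n/\log s$ apart, the best preconditioned fused Lasso needs jumps of exact order
$$\sigma(\log s)^{1/6}(\log n/L)^{1/3}.$$
The lower bound holds for every preconditioner, even if an oracle picks the tuning parameter after seeing the data. An explicit exponential preconditioner attains it. When $L=1$ and $\log\log n\ll\log s\ll\log n$, the leading constant lies between $1.92$ and $2$. A simple screening rule needs only jumps of size $6\sigma\sqrt{\log s}$, so no preconditioner is rate optimal when the steps are short.

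## 1. Introduction

Consider observations
$$y_i=\mu_i^*+\epsilon_i,\qquad i=1,\dots,n,$$
with independent $N(0,\sigma^2)$ errors and a piecewise constant mean $\mu^*$. Write $Y=(y_1,\dots,y_n)^\top$ and $(D\mu)_j=\mu_{j+1}-\mu_j$. A *preconditioner* is a deterministic matrix $F$ with $n$ columns whose null space contains only constant vectors. It defines the preconditioned fused Lasso
$$\hat\mu(\lambda)\in\operatorname*{argmin}_{\mu}\ \tfrac12\|F(Y-\mu)\|_2^2+\lambda\|D\mu\|_1. \tag{1}$$
The choice $F=I$ gives the FLSA (Tibshirani et al., 2005). As in Qian and Jia (2012), we keep only the fusion penalty and use the following criterion.

**Definition 1 (Pattern Recovery).** The estimator (1) recovers the pattern if $\operatorname{sign}(D\hat\mu(\lambda))=\operatorname{sign}(D\mu^*)$ for some $\lambda>0$. We denote the probability of this event by $P_F(\mu^*)$.

Qian and Jia (2012) showed that the FLSA violates the irrepresentable condition (Zhao and Yu, 2006) when two jumps in the same direction enclose a flat stretch. They then took $F$ to be the Puffer Transformation of Jia and Rohe (2012), and proved that every pattern is recovered once the jumps exceed a multiple of $\sigma\sqrt{\log n}$.

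How much better can another preconditioner do? A spike of width one cannot be told from noise below that order, so some restriction on the signal is needed. We take the signals for which preconditioning was introduced.

**Definition 2 (Staircase).** A set $S\subset\{1,\dots,n-1\}$ is *admissible* if $|S|\le s$ and its elements are at least $L$ apart. The class $\mathcal M(s,L,\Delta)$ consists of all $\mu^*$ such that $D\mu^*$ has admissible support and all its nonzero entries are at least $\Delta>0$.

The integers $s$ and $L$ may depend on $n$. Our asymptotic statements assume
$$\log n\le s<n,\qquad 1\le L\le \frac{\log n}{\log s}, \tag{2}$$
and are expressed through
$$\ell=\Big(\frac{\log n}{L\log s}\Big)^{1/3}\ge1,\qquad R=\ell\sqrt{\log s}=(\log s)^{1/6}\Big(\frac{\log n}{L}\Big)^{1/3}.$$
We prove that jumps of order $\sigma R$ are necessary for every $F$ (Theorem 2) and sufficient for an explicit $F$ (Theorem 4). In the regime
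$$L=1,\qquad \frac{\log s}{\log\log n}\to\infty,\qquad \frac{\log s}{\log n}\to0, \tag{3}$$
the two bounds are $(64/9)^{1/3}\sigma R\approx1.923\,\sigma R$ and $2\sigma R$. Thus the exponent $1/2$ of $\log n$ in Qian and Jia's theorem can be lowered to $1/3$ on staircases, and no further.

The following heuristic explains the exponent. Suppose that $F$ averages over $w$ neighboring observations. To keep a long flat stretch flat, the penalty must shrink an isolated jump by $\sigma\sqrt{\log n/w}$. To keep the steps of a staircase from splitting, it must shrink each of them by $\sigma\sqrt{\log s}$. But $w/L$ neighboring steps share the shrinkage of one isolated jump. An isolated jump therefore survives only if it exceeds both $\sigma\sqrt{\log n/w}$ and $\sigma(w/L)\sqrt{\log s}$, and the best choice is $w=\ell L$. The difficulty in a proof is that a general $F$ has no bandwidth, and that $\lambda$ may depend on both the signal and the noise.

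The staircase problem was studied further by Rojas and Wahlberg (2014) and Ortelli and van de Geer (2018). Proposed remedies include modified algorithms (Ottersten et al., 2016), normalized columns (Owrang et al., 2017) and concave penalty weights (Hejný et al., 2024). These works analyze particular procedures. The last two amount to weighting the penalty, and for deterministic $\lambda$ our lower bound covers any weights combined with any preconditioner. Optimal rates for unrestricted change-point procedures are given by Ke et al. (2014) and Verzelen et al. (2020).

The closest lower bounds against all preconditioners are those of Kelner et al. (2021, 2022). They concern a change of basis in the penalty, and they bound the sample size in noiseless regression with random design. We know of no earlier determination of the jump size required by the best $F$ in (1) on staircases with short steps.

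Section 2 rewrites (1) as a Lasso problem. Section 3 proves the lower bound, and Section 4 constructs the matching preconditioner. Section 5 compares it with two other procedures, and Section 6 concludes. Three lemmas are proved in the appendix.

## 2. Preconditioned FLSA and the Lasso

Put $\theta^*=D\mu^*$, $\xi=D\epsilon$ and $d=DY=\theta^*+\xi$. Let $X$ be the $n\times(n-1)$ matrix with entries $\mathbf 1\{i>j\}$. If $D\mu=\theta$, then $Y-\mu=X(d-\theta)+c\mathbf 1$ for a scalar $c$. Minimizing (1) over $c$ shows that $\hat\theta=D\hat\mu$ solves
$$\hat\theta(\lambda)=\operatorname*{argmin}_\theta\ \tfrac12(d-\theta)^\top K(d-\theta)+\lambda\|\theta\|_1,$$
where $v^\top Kv=\min_c\|F(Xv+c\mathbf 1)\|_2^2$. The matrix $K$ is positive definite. Every positive definite $K$ arises in this way, from $F=K^{1/2}D$. The Puffer Transformation corresponds to $K=I$.

We regard $h\in\mathbb R^{n-1}$ as a function with $h(0)=h(n)=0$, so that
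$$\langle h,\xi\rangle=\sum_{i=1}^n\big(h(i-1)-h(i)\big)\epsilon_i. \tag{4}$$
Write $S+j$ for $S\cup\{j\}$. For $j\in S$, let $h_j^S$ be row $j$ of $K_{SS}^{-1}K_{S\cdot}$. It equals $1$ at $j$ and vanishes on the rest of $S$. For $e\in\{\pm1\}^S$, define
$$\nu_j^{S,e}=e_j(K_{SS}^{-1}e)_j.$$
Then $\lambda\nu_j^{S,e}$ is the amount by which the penalty shrinks the jump at $j$. When all signs are positive we write $\nu^S$, extended by zero outside $S$.

The first lemma is a form of the usual optimality conditions (Wainwright, 2009).

**Lemma 1.** *Let $\theta^*$ have support $S$ and signs $e$. Then $\operatorname{sign}\hat\theta(\lambda)=\operatorname{sign}\theta^*$ if and only if*
$$|\theta_j^*|+e_j\langle h_j^S,\xi\rangle>\lambda\nu_j^{S,e}\quad\text{for all } j\in S, \tag{5}$$
$$e_j\langle h_j^{S+j},\xi\rangle\le\lambda\nu_j^{S+j,e}\quad\text{for all } j\notin S\text{ and both extensions } e_j=\pm1. \tag{6}$$

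*Proof.* For $A\supset S$ with signs extending $e$, let $b^A$ be supported on $A$ and solve $(K(d-b^A))_A=\lambda e$. For $j\in A$,
$$b_j^A=\theta_j^*+\langle h_j^A,\xi\rangle-\lambda e_j\nu_j^{A,e}.$$
Put $z=K(d-b^S)$. The signs are recovered if and only if $b^S$ has signs $e$ on $S$ and $|z_j|\le\lambda$ off $S$. The first requirement is (5). For $A=S+j$, subtracting the equations for $b^A$ and $b^S$ gives $b_j^A=(K_{AA}^{-1})_{jj}(z_j-\lambda e_j)$. So $e_jz_j\le\lambda$ is equivalent to $e_jb_j^A\le0$, which is (6). ∎

Define
$$C(S)=\sum_{j\in S}\nu_j^S=\max\{2\cdot\mathbf 1^\top v-v^\top Kv:\ \operatorname{supp}v\subset S\}.$$
This is nondecreasing in $S$ and positive for $S\ne\emptyset$. In the language of potential theory, $\nu^S$ is an equilibrium measure and $C(S)$ is a capacity. The next identities are finite versions of classical facts about them.

**Lemma 2.** *Let $x\notin B$ and $A=B+x$.*

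*(i) For every $S\supset A$,*
$$\nu_x^{A}=\sum_{j\in S\setminus B}h_x^{A}(j)\,\nu_j^S .$$

*(ii) Let $\eta=(K\nu^B)_x$, and let $e=1$ on $B$ and $e_x=\pm1$. Then*
$$\nu_x^{A,e}=(K_{AA}^{-1})_{xx}(1-e_x\eta),\qquad C(A)-C(B)=(1-\eta)\nu_x^A.$$

*Proof.* Let $c$ be column $x$ of $K_{AA}^{-1}$, extended by zero. Then $h_x^A=Kc$ and $\sum_jc_j=\nu_x^A$. Since $K\nu^S=1$ on $A$, we have $\langle h_x^A,\nu^S\rangle=\langle c,K\nu^S\rangle=\nu_x^A$. As $h_x^A$ vanishes on $B$, this is (i).

For (ii), note that $K_{AA}^{-1}e-\nu^B=(e_x-\eta)c$ on $A$. Coordinate $x$ gives the first identity. Summing the coordinates with $e_x=1$ gives the second. ∎

Part (i) is the precise sense in which neighboring steps share the shrinkage of one jump.

## 3. The Transformed Lasso on Staircases

By scaling, we take $\sigma=1$ in the proofs. Until Theorem 2, we fix $F$ and assume that, for some $\alpha\in(0,1/2)$,
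$$P_F(\mu^*)\ge\tfrac12+\alpha\quad\text{for all }\mu^*\in\mathcal M(s,L,\Delta). \tag{H}$$
The first consequence is the necessity of the irrepresentable condition, as in Theorem 2 of Qian and Jia (2012).

**Lemma 3.** *If $B$ is admissible and $x\notin B$, then $\nu_x^{B+x}>0$ and $C(B+x)\le C(B)+2\nu_x^{B+x}$. In particular, $\nu_j^S>0$ whenever $S$ is admissible and $j\in S$.*

*Proof.* Take a staircase with jump set $B$. If $\nu_x^{B+x,e}\le0$ for one choice of $e_x$, then by (6) recovery forces a nondegenerate centered Gaussian variable to be nonpositive. This contradicts (H). Both values are therefore positive, and Lemma 2(ii) gives $|\eta|<1$ and the bound on $C(B+x)$. ∎

Fix an integer $m\ge1$ and let $N=\lfloor(n-1)/(2m+L)\rfloor$. We call the points $x=m+1+(i-1)(2m+L)$, $i=1,\dots,N$, *centers*, and the sets $W_x=\{x-m,\dots,x+m\}$ *windows*. Distinct windows are at least $L$ apart. Put
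$$q_x(h)^2=\sum_{i=x-m+1}^{x+m}\big(h(i)-h(i-1)\big)^2,\qquad \lambda_S=\frac{\Delta|S|}{C(S)}.$$
By (4), $q_x(h)^2$ is the part of the variance of $\langle h,\xi\rangle$ that comes from $W_x$. At the penalty level $\lambda_S$, the average shrinkage on $S$ equals $\Delta$.

**Definition 3 (Exposed Window).** For $t>0$, the window $W_x$ is *$t$-exposed* for $S$ if some $j\in W_x\setminus S$ satisfies
$$\lambda_S\,\nu_j^{S+j}\le t\,q_x(h_j^{S+j}).$$

A false jump in such a window needs only about $t$ standard deviations of local noise, so there cannot be many of them.

**Lemma 4.** *There is a constant $A_\alpha>0$, depending only on $\alpha$, such that every nonempty admissible set has at most*
$$\Psi(t)=\exp\{t^2/2+A_\alpha(t+1)\}$$
*$t$-exposed windows.*

The proof is in Appendix A. It accounts for the dependence of $\lambda$ on the noise.

If $h_x^{B+x}$ is rough inside $W_x$, the empty window tends to be exposed. If it is smooth, we will expose the window by placing a short flight of stairs in it.

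**Definition 4 (Flight).** Let $G$ be a random subset of $\{-m,\dots,m\}$ with at most $g$ elements, which are at least $L$ apart. Let $G_x$ be its translate by $x$. We call $G$ a *flight with parameters $(g,q,\gamma,p)$* if the following holds for every center $x$ and every admissible $B$ contained in the other windows with $|B|\le s-g$ and $q_x(h_x^{B+x})\le q$. With probability at least $p$, the set $S=B\cup G_x$ admits a point $j\in W_x\setminus S$ with
$$\nu_j^{S+j}\le\gamma\,\nu_x^{B+x}\,q_x(h_j^{S+j}).$$

We now combine the two cases in one non-asymptotic inequality.

**Theorem 1.** *Assume (H), and suppose that a flight with positive parameters $(g,q,\gamma,p)$ exists. Let $0<\delta\le1$. Let $k\ge4$ and $r\ge1$ be integers with $k+r\le N$ and $k+rg\le s$. Put $\Delta'=(1+\delta)\Delta(k+rg)/(k-3)$. Then*
$$\frac\delta2\le\frac{\Psi(\Delta'/q)}{N-k-r+1}+\frac{\Psi(\gamma\Delta')}{pr}. \tag{7}$$

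*Proof.* Draw $k+r$ centers uniformly without replacement. Place a single jump at each of the first $k$, and independent copies of the flight around the next $r-1$. Call the resulting set $B$ and the last center $x$. Let $S=B\cup G_x$, where $G$ is one more independent copy. The sets $B$, $B+x$ and $S$ are admissible. Write $\nu=\nu_x^{B+x}$.

The $k+1$ single jumps of $B+x$ are exchangeable, and $\nu^{B+x}$ is positive on $B+x$. Hence $E[\nu/C(B+x)]\le1/(k+1)$. By Markov's inequality, the event
$$\Omega=\{(k+1)\nu\le(1+\delta)C(B+x)\}$$
has probability at least $\delta/(1+\delta)\ge\delta/2$. On $\Omega$, Lemma 3 gives $(k-3)\nu\le(1+\delta)C(B)$. Since $C(S)\ge C(B)$ and $|B|\le|S|\le k+rg$, it follows that
$$\lambda_B\,\nu\le\Delta'\quad\text{and}\quad\lambda_S\,\nu\le\Delta'\quad\text{on }\Omega. \tag{8}$$

Let $\Omega_1$ be the part of $\Omega$ on which $q_x(h_x^{B+x})>q$, and let $\Omega_2=\Omega\setminus\Omega_1$. On $\Omega_1$, the window $W_x$ is $(\Delta'/q)$-exposed for $B$, with $j=x$. Given the earlier draws, $x$ is uniform on $N-k-r+1$ centers. Lemma 4 gives
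$$P(\Omega_1)\le\Psi(\Delta'/q)/(N-k-r+1).$$

The event $\Omega_2$ is determined by $(B,x)$. By (8) and Definition 4, $W_x$ is $\gamma\Delta'$-exposed for $S$ with probability at least $pP(\Omega_2)$. The $r$ flights in $S$ are exchangeable, so Lemma 4 bounds the same probability by $\Psi(\gamma\Delta')/r$. Adding the bounds on $P(\Omega_1)$ and $P(\Omega_2)$ proves (7). ∎

It remains to construct flights. The first construction works for every $L$.

**Lemma 5.** *Let $M\ge1$ be an integer and $m=M(L+2)$. Under (H), there is a flight with*
$$g=M+1,\qquad q=\frac1{2\sqrt m},\qquad\gamma=\frac{34}M,\qquad p=\frac16.$$

*Proof.* Let $G=\{0\}\cup\{i(L+2)-\omega_i:1\le i\le M\}$, with the $\omega_i$ independent and uniform on $\{0,1,2\}$. Its elements are at least $L$ apart. Take $B,x,S$ as in Definition 4. Write $\nu=\nu_x^{B+x}$ and $j_i=x+i(L+2)-\omega_i$.

By the Cauchy–Schwarz inequality, $h_x^{B+x}\ge1-q\sqrt m=1/2$ on $W_x$. Lemmas 2(i) and 3 then give $\sum_i\nu^S_{j_i}\le2\nu$. Fix an index $i$ with $E\nu^S_{j_i}\le2\nu/M$.

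Let $V$ be the set of the three possible values of $j_i$. The set $S_0=S\setminus\{j_i\}$ is independent of $j_i$, so
$$E\sum_{u\in V}\nu_u^{S_0+u}\le6\nu/M.$$
The summands are positive. With probability at least $1/2$, all three are at most $12\nu/M$. Fix such an $S_0$.

The Schur complement $Q=K_{VV}-K_{VS_0}K_{S_0S_0}^{-1}K_{S_0V}$ is positive definite, so the entries of its $3\times3$ correlation matrix have positive sum. Hence $Q_{uv}\ge-\frac12\sqrt{Q_{uu}Q_{vv}}$ for some distinct $u,v\in V$. Put $A=S_0+u+v$. Both $S_0+u$ and $S_0+v$ are admissible, so $\nu_u^A$ and $\nu_v^A$ are positive by Lemma 3. Label the pair so that $\sqrt{Q_{uu}}\,\nu_u^A\ge\sqrt{Q_{vv}}\,\nu_v^A$. Block elimination gives $h_u^{S_0+u}(v)=Q_{uv}/Q_{uu}$. By Lemma 2(i),
$$\frac{12\nu}M\ge\nu_u^{S_0+u}=\nu_u^A+\frac{Q_{uv}}{Q_{uu}}\nu_v^A\ge\frac12\nu_u^A .$$
With conditional probability $1/3$ we have $j_i=v$, and then $A=S+u$. Since $h_u^A(u)=1$, $h_u^A(v)=0$ and $|u-v|\le2$, we have $q_x(h_u^A)\ge1/\sqrt2$. The point $j=u$ meets the requirement, because $24\sqrt2<34$. ∎

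When $L=1$, a run of consecutive jumps with one jump missing gives much better constants. The proof is in Appendix B.

**Lemma 6.** *Let $L=1$ and $m\ge5$. Under (H), there is a flight with*
$$g=2m+1,\qquad q=\sqrt{\frac8{3m}},\qquad\gamma=\frac1{\sqrt2\,(2m/3-3)},\qquad p=\frac1{2m^3}.$$

We can now prove the lower bound.

**Theorem 2.** *Suppose that one of the following holds.*

*(a) Condition (2) holds and $\Delta\le\sigma R/300$.*

*(b) Condition (3) holds and $\Delta\le c\,\sigma R$ for a constant $c<c_*=(64/9)^{1/3}$.*

*Then*
$$\limsup_{n\to\infty}\ \sup_F\ \inf_{\mu^*\in\mathcal M(s,L,\Delta)}P_F(\mu^*)\le\frac12 .$$

*Proof.* The class grows as $\Delta$ decreases, so we may take $\Delta$ equal to its upper bound. If the conclusion fails, then (H) holds with a fixed $\alpha$ along a subsequence. We show that the right side of (7) tends to zero for a fixed $\delta$, which is a contradiction.

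(a) Apply Lemma 5 with $M=\lceil\ell\rceil$. Then $g\le3\ell$ and $m\le6\ell L\le6\log n$. Put $s'=\min(s,\sqrt n)$, $\delta=1$, $k=\lfloor s'/2\rfloor$ and $r=\lfloor k/g\rfloor$. For large $n$ we have $\ell^3\le\log n\le s'$, so $r\ge\sqrt{s'}\ge s^{1/4}$. Also $N-k-r+1=n^{1-o(1)}$ and $\Delta'\le5\Delta=R/60$. Therefore
$$\Delta'/q\le\frac{2\sqrt6}{60}\sqrt{\ell^3L\log s}\le\frac{\sqrt{\log n}}{12},\qquad \gamma\Delta'\le\frac{34}{60}\sqrt{\log s}.$$
The numerators in (7) are at most $n^{1/288+o(1)}$ and $s^{0.17+o(1)}$. Both terms tend to zero.

(b) Here $\ell\to\infty$. Choose $\delta\in(0,1]$ with $a=(1+\delta)^2c/c_*<1$. Apply Lemma 6 with $m=\lceil3^{1/3}\ell\rceil$, and put $k=\lfloor s/2\rfloor$ and $r=\lfloor\delta k/g\rfloor$. Then $\Delta'\le(a+o(1))c_*R$. Since $c_*^2=16\cdot3^{-4/3}$,
$$(\Delta'/q)^2\le(2a^2+o(1))\log n,\qquad(\gamma\Delta')^2\le(2a^2+o(1))\log s.$$
The numerators in (7) are at most $n^{a^2+o(1)}$ and $s^{a^2+o(1)}$. By (3), the denominators are $n^{1-o(1)}$ and $pr\asymp s/m^4=s^{1-o(1)}$. Again both terms tend to zero. ∎

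**Remark (weighted penalties).** Replace the penalty by $\lambda\sum_jw_j|(D\mu)_j|$ with deterministic $w_j>0$, and require recovery at a deterministic $\lambda$. Theorem 2 then holds with the supremum taken over $F$, $w$ and $\lambda$.

To see this, replace the vector $e$ inside $K_{SS}^{-1}e$ by $(w_je_j)_{j\in S}$, and set $\lambda_S=\lambda$. Lemma 1, Lemma 2(i), the positivity in Lemma 3, and Lemmas 5 and 6 keep their proofs. Lemma 4 follows by taking $U=0$ in Appendix A. The capacity was otherwise used only to obtain (8). That bound now holds for every draw, since (5) and (H), applied to jumps of size $\Delta$ on $B+x$, give $\lambda\nu_x^{B+x}<\Delta\le\Delta'$.

## 4. Exponentially Preconditioned Fused Lasso

For $0<\kappa<1$, define
$$\rho=\frac{1-\kappa}{1+\kappa},\qquad K_{ij}=\rho^{|i-j|},\qquad F_\kappa=K^{1/2}D.$$
This $K$ is the familiar autoregressive correlation matrix. Apart from two corner entries, its inverse is $\kappa I+\frac{\rho}{1-\rho^2}DD^\top$. So $F_\kappa$ gives a boundary-corrected version of the ridge-regularized Puffer Transformation, suggested by Jia and Rohe (2012) and studied in regression by Rohe (2014). The limit $\kappa\to1$ is the Puffer Transformation itself.

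Let $\varphi(u)=(1-\rho^u)/(1+\rho^u)$, with $\varphi(\infty)=1$. This function is increasing and subadditive, and $\varphi(1)=\kappa$. Since $\rho\le e^{-2\kappa}$, we also have $\varphi(u)\ge\tanh(\kappa u)$.

**Lemma 7.** *Let $j\in A$. Let $u$ and $v$ be the distances from $j$ to its left and right neighbors in $A$, taken to be infinite if there is no such neighbor.*

*(i) We have $\nu_j^{A,e}=\frac12\varphi(u)^{\pm1}+\frac12\varphi(v)^{\pm1}$. An exponent is $-1$ exactly when the corresponding neighbor has sign $-e_j$.*

*(ii) We have $\operatorname{Var}\langle h_j^A,\xi\rangle\le2\sigma^2$.*

*(iii) If $\min(u,v,j,n-j)\ge\kappa^{-2}$, then $\nu_j^{A,e}\ge\rho$ and $\operatorname{Var}\langle h_j^A,\xi\rangle\le2\kappa\sigma^2/\rho$.*

The proof is in Appendix C. The lemma gives a non-asymptotic guarantee that does not require monotonicity.

**Theorem 3.** *Suppose that $\theta^*$ has admissible support $S$ and $|\theta_j^*|\ge\Delta$ on $S$. Suppose that consecutive jumps of opposite directions are at least $L'$ apart, with $L'=\infty$ for a staircase. Put $\tau=\max\{\kappa,\varphi(L)/2\}$. For $0<\lambda<\Delta\varphi(L')$, the estimator (1) with $F=F_\kappa$ has the wrong pattern with probability at most*
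$$\frac{2(s+1)}{\kappa^2}\exp\Big\{-\frac{\tau^2\lambda^2}{4\sigma^2}\Big\}+n\exp\Big\{-\frac{\rho^3\lambda^2}{4\kappa\sigma^2}\Big\}+s\exp\Big\{-\frac{(\Delta-\lambda/\varphi(L'))^2}{4\sigma^2}\Big\}. \tag{9}$$

*Proof.* We check the conditions of Lemma 1, using $P(|Z|\ge t)\le e^{-t^2/2}$ for a standard normal $Z$.

Let $j\notin S$ and $A=S+j$. Then $u,v\ge1$ and $u+v\ge L$, so $\nu_j^{A,e}\ge(\varphi(u)+\varphi(v))/2\ge\tau$. At most $2(s+1)\kappa^{-2}$ such points lie at distance less than $\kappa^{-2}$ from $S\cup\{0,n\}$. By Lemma 7(ii), the first term of (9) bounds the probability that (6) fails at one of them. By Lemma 7(iii), the second term does the same for the remaining points.

For $j\in S$, Lemma 7(i) gives $\nu_j^{S,e}\le1/\varphi(L')$. Together with Lemma 7(ii), this bounds the probability that (5) fails by the third term. ∎

Choosing $\kappa$ to balance the first two terms matches Theorem 2.

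**Theorem 4.** *In each of the following cases, the estimator (1) with $F=F_\kappa$ has the correct pattern with probability tending to one, uniformly over $\mathcal M(s,L,\Delta)$.*

*(a) Condition (2) holds, $\Delta\ge20\sigma R$, $\kappa=1/(2\ell L)$ and $\lambda=16\sigma R$.*

*(b) Condition (3) holds, $\Delta\ge c\,\sigma R$, $\kappa=1/\ell$ and $\lambda=c'\sigma R$, for constants $c>c'>2$.*

*Proof.* (a) We have $\rho\ge1/3$, $\tau\ge\frac12\tanh(1/(2\ell))\ge0.23/\ell$ and $\ell L\le\log n\le s$. The three terms of (9) are at most $16s^{3-3.3}$, $n^{1-4.7}$ and $s^{1-4}$.

(b) We have $\tau=\kappa\to0$, $\rho\to1$ and $\kappa^{-2}=s^{o(1)}$. The three terms are at most $s^{1-c'^2/4+o(1)}$, $n^{1-c'^2/4+o(1)}$ and $s^{1-(c-c')^2\ell^2/4}$. ∎

If $L'\ge\ell L$ in case (a), then $\varphi(L')\ge\tanh(1/2)$, and $\Delta\ge40\sigma R$ suffices. So $\sigma R$ remains the exact order when we also allow peaks and valleys of width at least $\ell L$.

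## 5. Comparisons

We first consider the Puffer Transformation. Since $K=I$, it soft-thresholds the differences $d_j$. For a signal with one jump, at least $n/2-2$ of the other differences are independent $N(0,2\sigma^2)$ variables. Their maximum is $(2+o_P(1))\sigma\sqrt{\log n}$. Hence, with probability tending to one, no $\lambda$ recovers a single jump of size $c\sigma\sqrt{\log n}$ with $c<2$. Theorem 4 improves on this by a factor of order $\sqrt{\ell L}$.

We next consider a rule outside the family (1). It is a simple instance of screening followed by cleaning (Niu and Zhang, 2012; Ke et al., 2014), included only as a benchmark. Let $b=\lceil\log n\rceil$, and for $b\le j\le n-b$ put
$$T_j=\frac1b\sum_{i=1}^b(y_{j+i}-y_{j+1-i}).$$
Declare an upward jump at $j$ if $d_j>\Delta/2$ and, whenever $T_j$ is defined, $T_j>\Delta/2$.

**Proposition 1.** *Under (2), if $\Delta\ge6\sigma\sqrt{\log s}$, this rule finds the pattern with probability tending to one, uniformly over $\mathcal M(s,L,\Delta)$.*

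*Proof.* Let $S$ be the jump set. By monotonicity, $ET_j\ge\Delta$ for $j\in S$. Also $ET_j=0$ if $j$ is at distance at least $b$ from $S\cup\{0,n\}$. At most $2b(s+1)$ points are closer than that. The rule is correct if $|\xi_j|<\Delta/2$ at these points and $|T_j-ET_j|<\Delta/2$ everywhere. Its error probability is at most
$$2b(s+1)s^{-9/4}+ns^{-9b/4},$$
which tends to zero because $\log n\le b\le s$. ∎

By Theorem 2, every preconditioner needs jumps larger than this by a factor of order at least $\ell$. The factor diverges exactly when $L=o(\log n/\log s)$. Under (3), the comparison is as follows, up to factors $1+o(1)$.

| Procedure | Jump size needed, in units of $\sigma$ |
|---|---|
| Puffer Transformation | at least $2(\log n)^{1/2}$ |
| Exponential preconditioner | at most $2(\log s)^{1/6}(\log n)^{1/3}$ |
| Any preconditioner, oracle tuning | at least $1.92\,(\log s)^{1/6}(\log n)^{1/3}$ |
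| Screening rule | at most $6(\log s)^{1/2}$ |

## 6. Conclusions and Discussions

We found the order of the smallest jump size at which some preconditioned fused Lasso recovers all staircases in the range (2). The Puffer Transformation can be improved by an unbounded factor when $\log s=o(\log n)$. However, a factor $(\log n)^{1/3}$ remains for every preconditioner and every way of tuning it. The screening rule shows that this factor comes from the form of the estimator (1) rather than from the statistical problem.

Several questions remain open. Under (3), our constants $(64/9)^{1/3}$ and $2$ differ by about four percent, and we have not closed this gap. The constants in parts (a) of Theorems 2 and 4 are not optimized. We have not treated $s<\log n$ or preconditioners chosen from the data. Finally, $\ell$ grows slowly, so the bound (9) is a better guide than the asymptotic rates at moderate $n$.

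## Appendix

### A. Proof of Lemma 4

Take the staircase whose jumps on $S$ all equal $\Delta$, and put
$$U=\frac1{\Delta|S|}\sum_{j\in S}\langle h_j^S,\xi\rangle.$$
Summing (5) over $S$ shows that any successful $\lambda$ satisfies $0<\lambda<\lambda_S(1+U)$. In particular, (H) gives $P(U>-1)\ge1/2+\alpha$. Since $U$ is a centered Gaussian variable, $\operatorname{Var}U\le\alpha^{-2}$.

For each $t$-exposed window $W_x$, choose $j$ as in Definition 3 and write $h=h_j^{S+j}$. By Lemma 3, $q_x(h)>0$. Define
$$X_x=\frac{\langle h,\xi\rangle}{q_x(h)},\qquad Z_x=\frac1{q_x(h)}\sum_{i=x-m+1}^{x+m}\big(h(i-1)-h(i)\big)\epsilon_i .$$
The $Z_x$ are independent standard normal variables, and $\operatorname{Cov}(X_x,Z_x)=1$ by (4). By (6), recovery implies the event
$$\mathcal E=\{X_x-tU\le t\ \text{ for every $t$-exposed }W_x\}.$$
Hence $P(\mathcal E)\ge1/2+\alpha$.

Put $a=t+1$. Bessel's inequality gives $\sum_x\operatorname{Cov}(U,Z_x)^2\le\alpha^{-2}$. So at most $a^4/\alpha^2$ windows have $\operatorname{Cov}(U,Z_x)>a^{-2}$. Discard them, and suppose that $J\ge1$ windows remain.

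For a remaining window, tilt the law of $\epsilon$ by the density $\Lambda_x=\exp(aZ_x-a^2/2)$. Under the tilted law, $X_x-tU$ is a nondegenerate Gaussian variable with mean at least $a(1-t/a^2)\ge t$. Therefore $E[\Lambda_x\mathbf 1_{\mathcal E}]\le1/2$.

We finish with the standard truncated second moment argument (Ingster and Suslina, 2003). Let $z$ be the upper $\alpha/2$ quantile of the standard normal law, and put
$$\Lambda=\frac1J\sum_x\Lambda_x\mathbf 1\{Z_x\le a+z\},$$
where the sum runs over the remaining windows. Then
$$E\Lambda=1-\frac\alpha2,\qquad \operatorname{Var}\Lambda\le\frac{e^{a^2/2+az}}J,\qquad E[\Lambda\mathbf 1_{\mathcal E}]\le\frac12.$$
It follows that
$$\alpha\le E[(1-\Lambda)\mathbf 1_{\mathcal E}]\le\frac\alpha2+\Big(\frac{e^{a^2/2+az}}J\Big)^{1/2}.$$
The total number of $t$-exposed windows is thus at most $\alpha^{-2}(a^4+4e^{a^2/2+az})$. This is at most $\Psi(t)$ for a suitable $A_\alpha$. ∎

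### B. Proof of Lemma 6

Choose a triple $(u,v,i)$ uniformly among the integer triples with $1\le u,v\le m$ and $-u<i<v$. Let $G=\{-u,\dots,v\}\setminus\{i\}$. There are at most $2m^3$ triples, so it suffices to find one that works for given $B$ and $x$.

Write $h=h_x^{B+x}$. Let $I$ be the largest interval in $W_x$ that contains $x$ and on which $h\ge0$. Since $h(x)=1$ and $q_x(h)\le q<1$, the interval $I$ contains $x\pm1$. Let $f=h\mathbf 1_I$, and note that $q_x(f)\le q_x(h)$.

The next step is a discrete form of an inequality of Sz.-Nagy (1941). Summation by parts and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_{|i|<m}f(x+i)&=2m-1-\sum_{i=1}^{m-1}(m-i)\big[f(x+i-1)-f(x+i)+f(x-i+1)-f(x-i)\big]\\&\ge2m-1-q\sqrt{2m^3/3}=\frac{2m}3-1.\end{aligned}$$
An endpoint of $I$ enters the left side only if it is not an endpoint of $W_x$. In that case $h$ is negative at the next point, so its value at the endpoint is at most $q<1$. Writing $I^\circ$ for $I$ without its endpoints, we obtain
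$$\sum_{j\in I^\circ}h(j)\ge\frac{2m}3-3>0.$$

The set $A=B\cup I$ is admissible, so $\nu^A$ is positive on $A$. By Lemma 2(i), some $j\in I^\circ$ satisfies $\nu_j^A\le\nu_x^{B+x}/(2m/3-3)$. Since $j\pm1\in I$, we have $h_j^A(j)=1$ and $h_j^A(j\pm1)=0$, so $q_x(h_j^A)\ge\sqrt2$. The triple describing $I\setminus\{j\}$ therefore works. ∎

### C. Proof of Lemma 7

Use the convention $\rho^\infty=0$. Let $c$ be the vector whose only nonzero entries are
$$c_j=1+\frac{\rho^{2u}}{1-\rho^{2u}}+\frac{\rho^{2v}}{1-\rho^{2v}},\qquad c_{j-u}=-\frac{\rho^u}{1-\rho^{2u}},\qquad c_{j+v}=-\frac{\rho^v}{1-\rho^{2v}},$$
where the entry for a missing neighbor is omitted. For $0\le t<n-j$, direct substitution gives
$$(Kc)_{j+t}=\frac{\rho^t-\rho^{v+|t-v|}}{1-\rho^{2v}}. \tag{10}$$
This equals $1$ at $t=0$ and vanishes for $t\ge v$. The same holds to the left of $j$, with $u$ in place of $v$. Hence $c$ is column $j$ of $K_{AA}^{-1}$, and $h_j^A=Kc$.

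Part (i) follows from $\nu_j^{A,e}=e_j\langle c,e\rangle$ and the identity
$$\frac12+\frac{\rho^{2v}\mp\rho^v}{1-\rho^{2v}}=\frac12\varphi(v)^{\pm1}.$$

By (10), $h_j^A$ decreases from $1$ to $0$ on each side of $j$. Its squared increments on each side therefore sum to at most $1$. With (4), this gives (ii).

For (iii), note that $w\ge\kappa^{-2}$ implies $\rho^{w-1}\le e^{-2(1/\kappa-\kappa)}\le\kappa$. Thus $\varphi(u),\varphi(v)\ge(1-\kappa)/(1+\kappa)=\rho$, and (i) gives $\nu_j^{A,e}\ge\rho$.

If $v$ is finite, the squared increments to the right of $j$ sum to
$$\frac{(1-\rho)^2}{(1-\rho^{2v})^2}\sum_{t=1}^v(\rho^{t-1}+\rho^{2v-t})^2=\kappa\Big[\frac{1+\rho^{2v}}{1-\rho^{2v}}+\frac{2v(1-\rho^2)\rho^{2v-1}}{(1-\rho^{2v})^2}\Big]\le\frac\kappa{\varphi(v)}\le\frac\kappa\rho .$$
Here we used $v\rho^{v-1}(1-\rho^2)\le1-\rho^{2v}$, which follows from the inequality of arithmetic and geometric means. If $v=\infty$, the squared increments sum to at most $\kappa+\rho^{2(n-j-1)}\le\kappa+\kappa^2\le\kappa/\rho$. The left side is treated in the same way, and (4) gives the variance bound. ∎
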